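\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\as}{\stackrel{a.s.}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{An elementary proof of the limit theorems for the estimators of the discretely observed fractional Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof that the Brouste-Iacus estimators of $H$, $\sigma$ and $\lambda$ in the equation $dY_t=-\lambda Y_t\,dt+\sigma\,dW^H_t$ are strongly consistent and asymptotically Gaussian. All three are handled by one lemma on sums of squares of Gaussian variables, proved by diagonalizing a matrix, and by Parseval's identity. The proof covers $0<H<1$ for $H$ and $\sigma$, and $0<H<\frac34$ for $\lambda$. It also gives the bias, and hence the exact set of meshes for which the central limit theorems hold: their original statements fail when the mesh decreases too slowly.
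\end{abstract}

\section{Introduction}

Estimation for an ergodic diffusion observed at $N$ instants with a mesh $\Delta_N\to0$ and a horizon $N\Delta_N\to\infty$ is a classical subject (see \cite{Kess}). For the fractional Ornstein-Uhlenbeck process (fOU)
$$dY_t=-\lambda Y_t\,dt+\sigma\,dW^H_t,$$
where $W^H$ is a fractional Brownian motion (fBM), the usual martingale arguments are not available. Brouste and Iacus \cite{BI} proposed to estimate $H$ and $\sigma$ from generalized quadratic variations, and then $\lambda$ from the empirical second moment. Their main result, Theorems 1 and 2 of \cite{BI}, is the strong consistency and asymptotic normality of these estimators. A related two-stage method is studied in \cite{WXY}.

For $H$ and $\sigma$, the argument of \cite{BI} expands the variogram and applies the theorem of Istas and Lang \cite{IL}, which calls for a bound on the fourth derivative of the remainder. For $\lambda$, it discretizes the continuous-time central limit theorem of Hu and Nualart \cite{HN}, which rests on Malliavin calculus.

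Later treatments of the second moment, with $H$ known, use the fourth moment theorem on Wiener chaos and the decay rate of the covariance \cite{DEKN,HNZ,SV}. The recent works \cite{Dou,EC} obtain in this way a central limit theorem with no relation between mesh and horizon. They also give Berry-Esseen bounds, which we do not pursue.

We show that both parts follow from one observation: a sum of squares of stationary Gaussian variables is asymptotically normal as soon as their covariance, viewed as a step function, converges in $L^2(\R)$. For the fOU process this convergence is read off the spectral density. We need no Wiener chaos, no ergodic theorem, no continuous-time central limit theorem, and no estimate on the decay or the derivatives of the covariance. Apart from textbook analysis and probability, the only input is the Fourier integral \eqref{eq:fourier} for $|t|^{2H}$.

The individual devices are known. Diagonalizing a Gaussian quadratic form and bounding its eigenvalues by row sums is the classical approach to quadratic variations \cite{Beg,IL,Kub,Vii}. The closest precedents for our lemma are the criterion of Viitasaari \cite{Vii} and its continuous-time analogue in \cite{SV}. The way we split the row sum is borrowed from proofs of the Breuer-Major theorem \cite[Chapter 7]{NP}. The spectral density is in \cite{CKM}, and our bounds on the initial condition and on the Riemann sum in the second moment are like those of \cite{DEKN,EC}. What we add is the reduction of the whole result to $L^2$ convergence, and the exact sampling conditions that come out of it.

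Some such conditions are unavoidable. The central limit theorems hold if and only if $N\Delta_N^4\to0$ for $H$ and $\sigma$, and if and only if $N\Delta_N^5\log^2\Delta_N\to0$ for $\lambda$. So the statements of \cite{BI} (quoted throughout from the arXiv version of December 2011) cannot be proved exactly as printed. After correcting two misprints, we prove each of their assertions for every mesh for which it is true.

Section \ref{sec:model} fixes the notation and computes the spectral density. Section \ref{sec:est} proves the lemma and the two theorems. Section \ref{sec:mesh} compares them with the original statements and works out an example.

\section{Model specification}\label{sec:model}

Fix $\lambda>0$, $\sigma>0$, $H\in(0,1)$ and $y_0\in\R$. Let $(W^H_t,\,t\in\R)$ be a continuous centered Gaussian process with $W^H_0=0$ and $\Es(W^H_t-W^H_s)^2=|t-s|^{2H}$, and let
\begin{equation}\label{eq:model}
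Y_t=y_0-\lambda\int_0^tY_s\,ds+\sigma W^H_t,\qquad t\ge0.
\end{equation}
The data are $X_n=Y_{n\Delta_N}$, $0\le n\le N$. The only standing assumption is
$$\Delta_N\to0\qquad\text{and}\qquad T_N=N\Delta_N\to\infty .$$
We often write $\Delta$ for $\Delta_N$, and we put $\ell_N=\log(1/\Delta_N)$. Thus $\ell_N\to\infty$, and $\ell_N\le\log N$ for large $N$. The norm of $L^2(\R)$ is $\|\cdot\|$, and $C$ denotes constants independent of $N$.

The process
$$Z_t=\sigma\lambda\int_0^\infty e^{-\lambda u}\,(W^H_t-W^H_{t-u})\,du$$
solves \eqref{eq:model} with $Z_0$ in place of $y_0$. Hence
\begin{equation}\label{eq:YZ}
Y_t=Z_t+\eta\,e^{-\lambda t},\qquad \eta=y_0-Z_0 .
\end{equation}
For $\varepsilon\ge0$, set
$$f_\varepsilon(x)=\Gamma(2H+1)\sin(\pi H)\,\frac{|x|^{1-2H}}{\varepsilon^2+x^2}.$$
We use the classical formula (see \cite[Section 7.2]{ST})
\begin{equation}\label{eq:fourier}
|t|^{2H}=\frac1{2\pi}\int_\R|e^{itx}-1|^2f_0(x)\,dx,\qquad t\in\R.
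\end{equation}
By polarization, $W^H_t\mapsto e^{itx}-1$ extends to a linear isometry into $L^2(f_0\,dx/2\pi)$. It maps $Z_t$ to $\sigma e^{itx}\,ix/(\lambda+ix)$. So $Z$ is a stationary centered Gaussian process with the continuous covariance
\begin{equation}\label{eq:rho}
\rho(t)=\Es Z_tZ_0=\frac{\sigma^2}{2\pi}\int_\R e^{itx}f_\lambda(x)\,dx,
\end{equation}
and $\Es(Z_t-Z_s)^2\le\sigma^2|t-s|^{2H}$ because $f_\lambda\le f_0$. Changing variables and folding the line onto $[-\pi,\pi]$, we get, for $j\in\mathbb Z$,
\begin{equation}\label{eq:fold}
\frac{\rho(j\Delta)}{\sigma^2\Delta^{2H}}=\frac1{2\pi}\int_\R e^{ijx}f_{\lambda\Delta}(x)\,dx=\frac1{2\pi}\int_{-\pi}^\pi e^{ijx}\varphi_{\lambda\Delta}(x)\,dx,
\end{equation}
where $\varphi_\varepsilon(x)=\sum_{k\in\mathbb Z}f_\varepsilon(x+2\pi k)$. As $\varepsilon\downarrow0$, $\varphi_\varepsilon$ increases to $\varphi_0$. Since $f_0$ is a multiple of $|x|^{-1-2H}$,
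\begin{equation}\label{eq:alias}
0\le\varphi_\varepsilon\le f_\varepsilon+C\quad\text{on }[-\pi,\pi],\text{ uniformly in }\varepsilon\ge0 .
\end{equation}

\section{Estimation procedure}\label{sec:est}

All the estimators are functions of sums of squares. The next lemma will be applied to the filtered observations with $h_N=1$, and to the observations themselves with $h_N=\Delta_N$.

\begin{lemma}\label{lem}
On one probability space let there be given, for each $N$, a stationary centered Gaussian sequence $(\xi^1_n,\dots,\xi^d_n)_{n\in\mathbb Z}$ in $\R^d$, with covariances $r_N^{mm'}(j)=\Es\,\xi^m_j\xi^{m'}_0$. Let $h_N>0$ and $\tau_N=Nh_N\to\infty$. Suppose that each step function $R_N^{mm'}(t)=r_N^{mm'}(\lfloor t/h_N\rfloor)$ converges in $L^2(\R)$ to a limit $R^{mm'}$. Then the vector $G_N$ with components
$$G_N^m=\sqrt{\tau_N}\,\Big(\frac1N\sum_{n=1}^N(\xi^m_n)^2-r_N^{mm}(0)\Big)$$
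satisfies $G_N\law\mathcal N(0,\Sigma)$, where $\Sigma_{mm'}=2\|R^{mm'}\|^2$. Moreover, $G_N=O(\log N)$ almost surely.
\end{lemma}

\begin{proof}
Fix $u\in\R^d$. Let $S$ be the covariance matrix of $(\xi^m_n)_{1\le m\le d,\,1\le n\le N}$, and let $D$ be the diagonal matrix with entry $u_mh_N/\sqrt{\tau_N}$ at the index $(m,n)$. Then $u\cdot G_N$ has the law of $\sum_k\nu_k(g_k^2-1)$, where the $g_k$ are independent $\mathcal N(0,1)$ variables and the $\nu_k$ are the eigenvalues of $S^{1/2}DS^{1/2}$.

The weight $w_N(t)=(1-|\lfloor t/h_N\rfloor|/N)_+$ lies in $[0,1]$ and tends to $1$ pointwise, while $(R_N^{mm'})^2$ converges in $L^1(\R)$. Therefore
$$\sum_k\nu_k^2=\operatorname{tr}(DSDS)=\sum_{m,m'}u_mu_{m'}\int_\R w_N\,(R_N^{mm'})^2\,dt\longrightarrow\tfrac12\,u^{\top}\Sigma u .$$
The operator norm of $S$ is at most its largest absolute row sum, so
$$\max_k|\nu_k|\le|u|\sum_{m,m'}\frac1{\sqrt{\tau_N}}\int_{-\tau_N}^{\tau_N}|R_N^{mm'}|\,dt .$$
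Split each integral at $|t|=M$. By the Cauchy-Schwarz inequality, the corresponding term of the sum is at most
$$\sqrt{2M/\tau_N}\,\|R_N^{mm'}\|+\sqrt2\,\|R_N^{mm'}\mathbf 1_{|t|>M}\|.$$
Letting $N\to\infty$ and then $M\to\infty$ gives $\max_k|\nu_k|\to0$. Consequently
$$\log\Es\,e^{u\cdot G_N}=\sum_k\Big(-\nu_k-\tfrac12\log(1-2\nu_k)\Big)=(1+o(1))\sum_k\nu_k^2\longrightarrow\tfrac12\,u^{\top}\Sigma u .$$
This holds for every $u$, which proves the convergence in law. With Markov's inequality it also gives $\mathbf P(|G^m_N|>2\log N)=O(N^{-2})$, and the Borel-Cantelli lemma yields the last claim.
\end{proof}

\subsection{Estimation of $H$ and $\sigma$ from the variations at two scales}

Let $\mathbf a=(a_0,\dots,a_K)$ be a real filter of order $L$. This means that $\sum_ka_kk^r$ vanishes for the integers $0\le r<L$ and not for $r=L$. Put
$$V_{N,m}=\sum_{n=0}^{N-mK}\Big(\sum_{k=0}^Ka_kX_{n+mk}\Big)^2\quad(m=1,2),\qquad c(s)=-\frac12\sum_{k\ne l}a_ka_l\,|k-l|^{2s}.$$
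In the notation of \cite{BI}, $V_{N,1}=V_{N,\mathbf a}$ and $V_{N,2}=V_{N,\mathbf a^2}$. The estimators are
$$\widehat H_N=\frac12\log_2\frac{V_{N,2}}{V_{N,1}},\qquad\widehat\sigma_N=\Bigg(\frac{V_{N,1}}{N\,c(\widehat H_N)\,\Delta_N^{2\widehat H_N}}\Bigg)^{1/2}.$$
The proofs show that these expressions, and the one for $\widehat\lambda_N$ below, almost surely make sense for all large $N$. They may be given any value otherwise.

\begin{thm}\label{thm:H}
Let $H\in(0,1)$ and $L\ge2$. Then $(\widehat H_N,\widehat\sigma_N)\as(H,\sigma)$. If $N\Delta_N^4\to0$, then
$$\sqrt N\,(\widehat H_N-H)\law\mathcal N(0,\Gamma_1),\qquad\frac{\sqrt N}{\sigma\,\ell_N}\,(\widehat\sigma_N-\sigma)\law\mathcal N(0,\Gamma_1).$$
For an arbitrary mesh, both left-hand sides have the form
\begin{equation}\label{eq:exp1}
\zeta_N-(\gamma+o_P(1))\sqrt N\,\Delta_N^2+o_P(1),\qquad\text{where }\zeta_N\law\mathcal N(0,\Gamma_1).
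\end{equation}
The constants $\gamma>0$ and $\Gamma_1>0$ are given in \eqref{eq:const}.
\end{thm}

\begin{proof}
Let $A(x)=\sum_ka_ke^{ikx}$ and $A_m(x)=m^{-H}A(mx)$. Since $L\ge2$, we have $|A(x)|\le Cx^2$. Consider
$$\xi^m_n=\frac1{\sigma(m\Delta)^H}\sum_ka_kZ_{(n+mk)\Delta},\qquad m=1,2 .$$

\emph{Fluctuations.} By \eqref{eq:fold}, the covariances $r_N^{mm'}(j)$ are the Fourier coefficients of $A_m\overline{A_{m'}}\,\varphi_{\lambda\Delta}$. By \eqref{eq:alias}, these functions are uniformly bounded on $[-\pi,\pi]$. They converge almost everywhere, hence in $L^2(-\pi,\pi)$, to $A_m\overline{A_{m'}}\,\varphi_0$. By Parseval's identity, Lemma \ref{lem} applies with $h_N=1$ and
$$\Sigma_{mm'}=\frac1\pi\int_{-\pi}^\pi|A_m|^2|A_{m'}|^2\varphi_0^2\,dx .$$

\emph{Mean.} By \eqref{eq:fold} with step $m\Delta$, we have $\Es(\xi_n^m)^2=v(m\lambda\Delta)$, where $v(\varepsilon)=\frac1{2\pi}\int_\R|A|^2f_\varepsilon\,dx$. The isometry gives $v(0)=\Es(\sum_ka_kW^H_k)^2=c(H)$. We denote this positive number by $c$. By monotone convergence, as $\varepsilon\downarrow0$,
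\begin{equation}\label{eq:bias}
\frac{c-v(\varepsilon)}{\varepsilon^2}=\frac1{2\pi}\int_\R\frac{|A|^2f_0}{\varepsilon^2+x^2}\,dx\longrightarrow b:=\frac1{2\pi}\int_\R\frac{|A|^2f_0}{x^2}\,dx\in(0,\infty).
\end{equation}

\emph{Initial condition.} By \eqref{eq:YZ},
$$\frac{V_{N,m}}{\sigma^2(m\Delta)^{2H}}=\sum_{n=0}^{N-mK}(\xi^m_n+\delta_n)^2,\qquad\delta_n=\frac{\eta\,e^{-\lambda n\Delta}}{\sigma(m\Delta)^H}\sum_ka_ke^{-\lambda mk\Delta}.$$
The last sum is $O(\Delta^2)$, so $\sum_{n\ge0}\delta_n^2\le C\eta^2\Delta^{3-2H}\to0$. The sums of $(\xi_n^m)^2$ over $0\le n\le N-mK$ and over $1\le n\le N$ differ by at most $2K+1$ terms. These are squares of Gaussian variables with variance at most $c$, so they are almost surely $O(\log N)$ by the Borel-Cantelli lemma. By Lemma \ref{lem}, both sums are then $O(N)$, and $\sum_n\xi^m_n\delta_n=o(\sqrt N)$ by the Cauchy-Schwarz inequality. Thus, almost surely,
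$$\frac{V_{N,m}}{N\sigma^2(m\Delta)^{2H}}=v(m\lambda\Delta)+\frac{G^m_N+o(1)}{\sqrt N}.$$

\emph{Conclusion.} Put $e_N=N^{-1/2}+\Delta^2$. Taking logarithms, and using \eqref{eq:bias} and $G_N=O(\log N)$, we get
$$U_m:=\log\frac{V_{N,m}}{Nc\,\sigma^2(m\Delta)^{2H}}=\frac{G^m_N}{c\sqrt N}-\frac bc\,m^2\lambda^2\Delta^2+o(e_N)\qquad\text{a.s.}$$
By the definition of the estimators,
\begin{align}
\widehat H_N-H&=\frac{U_2-U_1}{2\log2}=\frac{\zeta_N}{\sqrt N}-\gamma\Delta^2+o(e_N),\label{eq:H}\\
\log\frac{\widehat\sigma_N}\sigma&=\ell_N\,(\widehat H_N-H)+\frac{U_1}2+\frac12\log\frac{c(H)}{c(\widehat H_N)}.\label{eq:s}
\end{align}
Here $\zeta_N=(G_N^2-G_N^1)/(2c\log2)\law\mathcal N(0,\Gamma_1)$, and
\begin{equation}\label{eq:const}
\gamma=\frac{3b\lambda^2}{2c\log2},\qquad\Gamma_1=\frac1{4\pi c^2\log^22}\int_{-\pi}^\pi\big(|A_2|^2-|A_1|^2\big)^2\varphi_0^2\,dx .
\end{equation}
We have $\Gamma_1>0$ because $|A_2(x)/A_1(x)|\to2^{L-H}\ne1$ as $x\to0$.

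Almost surely $\ell_NU_m=O(N^{-1/2}\log^2N+\ell_N\Delta^2)\to0$, so \eqref{eq:H} and \eqref{eq:s} give the strong consistency. The function $c(\cdot)$ is smooth, so the last two terms of \eqref{eq:s} are $O_P(e_N)=o_P(\ell_Ne_N)$. Hence
\begin{equation}\label{eq:s2}
\log\frac{\widehat\sigma_N}\sigma=\ell_N\Big(\frac{\zeta_N}{\sqrt N}-\gamma\Delta^2+o_P(e_N)\Big).
\end{equation}
Since $\widehat\sigma_N-\sigma=(\sigma+o(1))\log(\widehat\sigma_N/\sigma)$, equations \eqref{eq:H} and \eqref{eq:s2} give \eqref{eq:exp1}, and with it the two limit laws.
\end{proof}

\begin{remark}
The assumption $T_N\to\infty$ was used only through $\ell_N=O(\log N)$. Theorem \ref{thm:H} therefore also holds on a fixed time interval.
\end{remark}

\subsection{Plug-in estimation of the drift $\lambda$}

Recall the beta integral $\int_\R|x|^{2s-1}(1+x^2)^{-r}dx=\Gamma(s)\Gamma(r-s)/\Gamma(r)$, valid for $0<s<r$. Taking $(s,r)=(1-H,1)$ in \eqref{eq:rho} gives
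$$\mu:=\rho(0)=\frac{\sigma^2\,\Gamma(2H+1)}{2\lambda^{2H}}.$$
The estimator of \cite{BI} inverts this relation:
$$\widehat\lambda_N=\Bigg(\frac{\widehat\sigma_N^2\,\Gamma(2\widehat H_N+1)}{2\,\widehat\mu_N}\Bigg)^{1/(2\widehat H_N)},\qquad\widehat\mu_N=\frac1N\sum_{n=1}^NX_n^2 .$$
The function $f_\lambda$ is in $L^2(\R)$ exactly when $H<\frac34$. In that case Plancherel's identity gives $\|\rho\|=\sigma^2\|f_\lambda\|/\sqrt{2\pi}$, and the choice $(s,r)=(\frac32-2H,2)$ gives
\begin{equation}\label{eq:sH}
\frac{2\|\rho\|^2}{\mu^2}=\frac{\sigma_H^2}\lambda,\qquad\sigma_H^2:=\frac4\pi\,\sin^2(\pi H)\,\Gamma\big(\tfrac32-2H\big)\,\Gamma\big(\tfrac12+2H\big).
\end{equation}

\begin{thm}\label{thm:l}
Let $H\in(0,\frac34)$ and $L\ge2$. Then $\widehat\lambda_N\as\lambda$. If $N\Delta_N^5\ell_N^2\to0$, and in particular if $N\Delta_N^p\to0$ for some $p<5$, then
$$\sqrt{T_N}\,(\widehat\lambda_N-\lambda)\law\mathcal N(0,\Gamma_3),\qquad\Gamma_3=\lambda\Big(\frac{\sigma_H}{2H}\Big)^2 .$$
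For an arbitrary mesh, the left-hand side has the form
\begin{equation}\label{eq:exp2}
\zeta_N'-\Big(\frac{\lambda\gamma}H+o_P(1)\Big)\sqrt{T_N}\,\Delta_N^2\ell_N+o_P(1),\qquad\text{where }\zeta'_N\law\mathcal N(0,\Gamma_3).
\end{equation}
\end{thm}

\begin{proof}
\emph{Fluctuations.} Take $d=1$, $\xi_n=Z_{n\Delta}$ and $h_N=\Delta$. The step function $R_N(t)=\rho(\Delta\lfloor t/\Delta\rfloor)$ tends to $\rho$ pointwise. By \eqref{eq:fold}, Parseval's identity, \eqref{eq:alias} and the scaling $\|f_{\lambda\Delta}\|=\Delta^{-2H-1/2}\|f_\lambda\|$,
$$\|R_N\|=\frac{\sigma^2\Delta^{2H+1/2}}{\sqrt{2\pi}}\,\|\varphi_{\lambda\Delta}\|_{L^2(-\pi,\pi)}\le\|\rho\|+C\Delta^{2H+1/2}.$$
These two facts imply $\|R_N-\rho\|\to0$: this is Riesz's lemma, obtained by applying Fatou's lemma to $2R_N^2+2\rho^2-(R_N-\rho)^2\ge0$. So Lemma \ref{lem} shows that $M_N=\frac1N\sum_{n=1}^NZ_{n\Delta}^2$ satisfies
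\begin{equation}\label{eq:M}
\sqrt{T_N}\,(M_N-\mu)\law\mathcal N(0,2\|\rho\|^2),\qquad M_N-\mu=O\big(T_N^{-1/2}\log N\big)\quad\text{a.s.}
\end{equation}

\emph{Almost sure convergence.} Let $I(t)=\frac1t\int_0^tZ_s^2\,ds$. We claim that, almost surely,
\begin{itemize}
\item[(a)] $M_N\to\mu$ along the indices $N$ with $\Delta_N\ge N^{-1/2}$;
\item[(b)] $M_N-I(T_N)\to0$ along the indices $N$ with $\Delta_N\le N^{-1/2}$.
\end{itemize}
Claim (a) follows from \eqref{eq:M}. For (b), fix $q>2/H$. Since $Z$ is Gaussian, the Minkowski and Cauchy-Schwarz inequalities give
$$\|M_N-I(T_N)\|_{L^q(\Omega)}\le\sup_{|t-s|\le\Delta}\|Z_t-Z_s\|_{L^{2q}(\Omega)}\|Z_t+Z_s\|_{L^{2q}(\Omega)}\le C\Delta^H.$$
The $q$-th moments are thus summable over the indices in (b), which proves the claim.

Both claims apply to the particular mesh $N^{-1/2}$, so $I(\sqrt N)\as\mu$. As $t\,I(t)$ is nondecreasing and $\sqrt{N+1}/\sqrt N\to1$, it follows that $I(t)\as\mu$ when $t\to\infty$. For an arbitrary mesh, (a) and (b) now give $M_N\as\mu$.

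\emph{Initial condition.} We have $\frac1N\sum_{n\ge1}e^{-\lambda n\Delta}\le1/(\lambda T_N)$. Using \eqref{eq:YZ}, first with the triangle inequality in $\R^N$ and then by expanding the squares, we get
$$\big|\sqrt{\widehat\mu_N}-\sqrt{M_N}\big|\le\frac{|\eta|}{\sqrt{\lambda T_N}},\qquad\Es|\widehat\mu_N-M_N|\le\frac C{T_N}.$$
Hence $\widehat\mu_N\as\mu$ and, by \eqref{eq:sH} and \eqref{eq:M},
$$\zeta_N':=-\frac\lambda{2H}\sqrt{T_N}\,\log\frac{\widehat\mu_N}\mu\law\mathcal N(0,\Gamma_3).$$

\emph{Conclusion.} The formulas for $\widehat\lambda_N$ and $\mu$ give
$$2\widehat H_N\log\frac{\widehat\lambda_N}\lambda=-\log\frac{\widehat\mu_N}\mu+2\log\frac{\widehat\sigma_N}\sigma+\log\frac{\lambda^{-2\widehat H_N}\,\Gamma(2\widehat H_N+1)}{\lambda^{-2H}\,\Gamma(2H+1)}.$$
The right-hand side tends to $0$ almost surely, so $\widehat\lambda_N\as\lambda$. It follows that $\widehat\lambda_N-\lambda$ is the product of the right-hand side and $\lambda/(2H)+o(1)$. The third term is $O(|\widehat H_N-H|)=o_P(\ell_Ne_N)$, and the second is given by \eqref{eq:s2}. Multiplying by $\sqrt{T_N}$ and using $\ell_N\sqrt{T_N/N}=\ell_N\sqrt\Delta\to0$, we obtain \eqref{eq:exp2}, and with it the limit law.
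\end{proof}

\begin{remark}\label{rem:var}
By the reflection formula, $\sigma_H^2=(4H-1)\big(1-1/\cos(2\pi H)\big)$ for $H\neq\frac14$. For $\frac12\le H<\frac34$, the same formula turns this into the constant of \cite{HN},
$$\sigma_H^2=(4H-1)\Big(1+\frac{\Gamma(3-4H)\,\Gamma(4H-1)}{\Gamma(2-2H)\,\Gamma(2H)}\Big).$$
\end{remark}

\section{Sampling conditions and an example}\label{sec:mesh}

\subsection{Comparison with the original statements}

Two misprints of \cite{BI} have been corrected above. The factor $N$ is missing there from the denominator of $\widehat\sigma_N^2$, which makes the estimator diverge. Also, $\Gamma(1-4H)$ is printed in place of $\Gamma(3-4H)$ in the constant of Remark \ref{rem:var}. The normalization of the filter imposed in \cite{BI} plays no role, since the estimators do not change when $\mathbf a$ is multiplied by a nonzero constant.

\emph{The mesh conditions are necessary.} Suppose that $\sqrt N\Delta_N^2$ does not tend to $0$. Along a subsequence it tends to some $\beta\in(0,\infty]$. Then \eqref{eq:exp1} converges along that subsequence to $\mathcal N(-\gamma\beta,\Gamma_1)$, or to $-\infty$ in probability, so it has no centered Gaussian limit. The same argument applied to \eqref{eq:exp2} shows that $N\Delta_N^5\ell_N^2\to0$ is necessary for the central limit theorem for $\widehat\lambda_N$.

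\emph{The exponent $p$.} Theorem 2 of \cite{BI} assumes $\frac12<H<\frac34$ and $N\Delta_N^p\to0$ with $p>1$. Its consistency assertion holds without this mesh condition. Its central limit theorem holds for every $p<5$, and without the condition $\Delta_N\log^2N\to0$ used in the original proof. For $p\ge5$ it is false: the mesh $\Delta_N=(N\log N)^{-1/5}$ satisfies both conditions, yet $\sqrt{T_N}(\widehat\lambda_N-\lambda)\to-\infty$ in probability by \eqref{eq:exp2}.

\emph{The rate for $\sigma$.} Theorem 1 of \cite{BI} has $\log N$ where we have $\ell_N$. Put $\alpha_N=\ell_N/\log N$. If $N\Delta_N^4\to0$ and $\alpha_N\to\alpha$, then $\alpha\in[\frac14,1]$, and Theorem \ref{thm:H} gives the original form
$$\frac{\sqrt N}{\log N}\,(\widehat\sigma_N-\sigma)\law\mathcal N(0,\Gamma_2),\qquad\Gamma_2=\alpha^2\sigma^2\Gamma_1>0 .$$
Conversely, suppose that the left-hand side has a centered Gaussian limit. Since $\alpha_N$ is bounded, the subsequence argument gives $\alpha_N\sqrt N\Delta_N^2\to0$. For fixed $N$ this quantity increases with $\Delta_N\in(0,e^{-1/2})$, and at $\Delta_N=\delta N^{-1/4}$ it tends to $\delta^2/4$ for every $\delta>0$. Hence $N\Delta_N^4\to0$, and Theorem \ref{thm:H} then forces $\alpha_N$ to converge.

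All these conditions hold for the mesh $\Delta_N=(\log N)/N$ proposed in \cite{BI}, and for $\Delta_N=N^{-\alpha}$ with $\frac14<\alpha<1$.

\subsection{The classical Ornstein-Uhlenbeck process}

The bias can be checked by hand when $H=\frac12$ and $\mathbf a=(1,-2,1)$. Then $\rho(t)=\sigma^2e^{-\lambda|t|}/(2\lambda)$ and
$$v(\varepsilon)=\frac{3-4e^{-\varepsilon}+e^{-2\varepsilon}}\varepsilon=2-\frac23\,\varepsilon^2+O(\varepsilon^3),$$
so $c=2$ and $b=\frac23$. Moreover $(|A_2|^2-|A_1|^2)\varphi_0=3\cos x-2\cos2x-\cos3x$. For the critical mesh $\Delta_N=N^{-1/4}$, Theorem \ref{thm:H} gives
$$\sqrt N\,\Big(\widehat H_N-\frac12\Big)\law\mathcal N\Big(-\frac{\lambda^2}{2\log2},\ \frac7{8\log^22}\Big).$$
For the same mesh, Theorem \ref{thm:l} still gives the classical limit $\sqrt{T_N}(\widehat\lambda_N-\lambda)\law\mathcal N(0,2\lambda)$.

\begin{thebibliography}{99}

\bibitem{Beg}
A.~B\'egyn.
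\newblock Asymptotic expansion and central limit theorem for quadratic variations of Gaussian processes.
\newblock {\em Bernoulli}, 13(3):712--753, 2007.

\bibitem{BI}
A.~Brouste and S.~M. Iacus.
\newblock Parameter estimation for the discretely observed fractional Ornstein-Uhlenbeck process and the Yuima R package.
\newblock arXiv:1112.3777, 2011. Published in {\em Computational Statistics}, 28(4):1529--1547, 2013.

\bibitem{CKM}
P.~Cheridito, H.~Kawaguchi, and M.~Maejima.
\newblock Fractional Ornstein-Uhlenbeck processes.
\newblock {\em Electronic Journal of Probability}, 8(3):1--14, 2003.

\bibitem{Dou}
S.~Douissi.
\newblock Berry-Ess\'een bounds for fractional Vasicek-type processes: continuous and high-frequency regimes.
\newblock arXiv:2611.23985, 2026.

\bibitem{DEKN}
S.~Douissi, K.~Es-Sebaiy, G.~Kerchev, and I.~Nourdin.
\newblock Berry-Esseen bounds of second moment estimators for Gaussian processes observed at high frequency.
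\newblock arXiv:2102.04810, 2021.

\bibitem{EC}
K.~Es-Sebaiy and Y.~Chen.
\newblock New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency.
\newblock arXiv:2603.05163, 2026.

\bibitem{HN}
Y.~Hu and D.~Nualart.
\newblock Parameter estimation for fractional Ornstein-Uhlenbeck processes.
\newblock {\em Statistics and Probability Letters}, 80(11-12):1030--1038, 2010.

\bibitem{HNZ}
Y.~Hu, D.~Nualart, and H.~Zhou.
\newblock Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter.
\newblock arXiv:1703.09372, 2017.

\bibitem{IL}
J.~Istas and G.~Lang.
\newblock Quadratic variations and estimation of the local H\"older index of a Gaussian process.
\newblock {\em Annales de l'Institut Henri Poincar\'e}, 33(4):407--436, 1997.

\bibitem{Kess}
M.~Kessler.
\newblock Estimation of an ergodic diffusion from discrete observations.
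\newblock {\em Scandinavian Journal of Statistics}, 24:211--229, 1997.

\bibitem{Kub}
K.~Kubilius.
\newblock CLT for quadratic variation of Gaussian processes and its application to the estimation of the Orey index.
\newblock arXiv:2002.01204, 2020.

\bibitem{NP}
I.~Nourdin and G.~Peccati.
\newblock {\em Normal Approximations with Malliavin Calculus}.
\newblock Cambridge University Press, 2012.

\bibitem{ST}
G.~Samorodnitsky and M.~S. Taqqu.
\newblock {\em Stable Non-Gaussian Random Processes}.
\newblock Chapman and Hall, 1994.

\bibitem{SV}
T.~Sottinen and L.~Viitasaari.
\newblock Parameter estimation for the Langevin equation with stationary-increment Gaussian noise.
\newblock arXiv:1603.00390, 2016.

\bibitem{Vii}
L.~Viitasaari.
\newblock Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences.
\newblock arXiv:1502.01370, 2015.

\bibitem{WXY}
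X.~Wang, W.~Xiao, and J.~Yu.
\newblock Modeling and forecasting realized volatility with the fractional Ornstein-Uhlenbeck process.
\newblock {\em Journal of Econometrics}, 232(2):389--415, 2023.

\end{thebibliography}

\end{document}
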